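# WEAKLY CONVEX DOUGLAS-RACHFORD SPLITTING PASSES ONE SADDLE IN LOGARITHMIC TIME, BUT CAN NEED LINEAR TIME FOR TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damped Douglas-Rachford splitting is known to avoid, almost surely, the strict saddle points of weakly convex problems. We determine how the number of iterations this takes grows with the dimension $d$, when the initial point is Gaussian and all other constants of the problem are fixed. If the saddle points share one objective value, the worst case is $\Theta(\log d)$. In general it is $\Theta(d)$, and two nondegenerate saddle points already force the linear bound, for the sum of a concave quadratic and a semialgebraic convex function. For regularizers such as the $\ell_1$ norm, the logarithmic bound holds without any restriction on the saddle values.

**Keywords.** Douglas-Rachford splitting, weak convexity, strict saddle, escape time, anti-concentration

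**Mathematics Subject Classification.** 65K05, 90C26, 90C60, 60G42

## 1. Introduction and Motivation

We are interested in the problem

$$\min_{x\in\mathbb R^d}\ \varphi(x)=f(x)+g(x),\tag{1}$$

where $f$ is smooth and $g$ is weakly convex. Given a stepsize $\gamma>0$ and a relaxation parameter $\lambda>0$, the Douglas-Rachford (DR) method [LM79] generates

$$x^k=\operatorname{prox}_{\gamma f}(z^k),\qquad y^k=\operatorname{prox}_{\gamma g}(2x^k-z^k),\qquad z^{k+1}=z^k+\lambda(y^k-x^k).\tag{2}$$

Damping this iteration amounts to decreasing $\lambda$.

Randomly initialized first-order methods almost never converge to strict saddle points of smooth functions [Lee+19], and the same holds for the DR method on smooth problems [LY19]. Davis and Drusvyatskiy [DD22] extended this theory to proximal methods for weakly convex functions by means of active manifolds. Atenas adapted their approach to damped DR splitting [Ate24] and to Davis-Yin splitting [Ate25]. His argument for the DR method rests on two properties of the iteration operator. It is smooth near the critical points, and it is globally a lipeomorphism, that is, a Lipschitz bijection with Lipschitz inverse.

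These results do not say how long the escape takes. Bounds that are polylogarithmic in $d$ are available if noise is injected along the way, both for smooth problems [Jin+17] and for weakly convex ones [DDD22; HZ21]. Without noise, gradient descent can need exponential time [Du+17]. In that example, however, the number of saddle points and the initial optimality gap grow with $d$, so the effect of the dimension is not isolated. This leads to our question: *if all constants of the problem are fixed, how does the running time of randomly initialized DR splitting depend on the dimension?*

The difficulty lies away from the critical points, where the operator is merely Lipschitz. There, $k$ iterations may multiply probability densities by $e^{Ckd}$, and so a direct volume estimate loses a factor $d$ at every saddle point. Under a uniform version of the strict saddle property, we obtain the following answer.

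- The method reaches a local minimizer in $O(d)$ iterations, however many saddle points there are (Theorem 1).
- It needs only $O(\log d)$ iterations if $\operatorname{prox}_{\gamma g}$ is smooth off polynomially many hyperplanes (Theorem 2).
- It needs only $O(\log d)$ iterations for *arbitrary* weakly convex $g$ if all saddle points have the same objective value (Theorem 3).
- With two saddle points, it can need $\Omega(d)$ iterations (Theorem 4).

The last two statements are the main ones. Theorem 3 follows from a new anti-concentration inequality for compositions of Lipschitz perturbations of the identity. Its proof is in the spirit of quantitative differentiation by Gaussian smoothing [HN19], but it linearizes only along a few adaptively chosen directions, produced by the Newton-Schulz iteration [Sch33].

For Theorem 4, one iteration writes of the order of $d$ bits of one coordinate into the other coordinates, using an error-correcting code [Sha48; Gil52]. The first saddle point amplifies this record. A later iteration reads it and places the iterate exponentially close to the stable manifold of the second saddle point. As in performance estimation [THG17], part of the objective is obtained by interpolation.

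Section 2 collects the facts we use about the DR operator. Section 3 states the uniform assumptions and describes the dynamics near critical points. The upper bounds are proved in Section 4, and the lower bound in Section 5.

## 2. Background material

Throughout, $d\ge2$, $B(z,r)$ is a closed Euclidean ball, and matrices carry the operator norm. A function $h$ is $L$-weakly convex if $h+\frac L2\|\cdot\|^2$ is convex. A point $\bar x$ is critical if $0\in\partial\varphi(\bar x)=\nabla f(\bar x)+\partial g(\bar x)$.

Unless stated otherwise, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\gamma$, $\lambda$ and the numbers $L$, $M$ of Assumptions 1 and 2. *They never depend on $d$.*

2.1. **The iteration operator and its envelope.** We work under the following condition.

**Assumption 1.** *The function $f$ is $C^2$ with $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous and $L$-weakly convex, $\varphi$ has a minimizer, and $\lambda+\gamma L<1$.*

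For $h\in\{f,g\}$, the map $\operatorname{prox}_{\gamma h}$ is then a single-valued gradient map, and

$$\langle \operatorname{prox}_{\gamma h}(a)-\operatorname{prox}_{\gamma h}(a'),a-a'\rangle\ge(1-\gamma L)\|\operatorname{prox}_{\gamma h}(a)-\operatorname{prox}_{\gamma h}(a')\|^2.\tag{3}$$

Define the $C$-Lipschitz maps

$$x(z)=\operatorname{prox}_{\gamma f}(z),\quad w(z)=2x(z)-z,\quad y(z)=\operatorname{prox}_{\gamma g}(w(z)),\quad T(z)=z+\lambda(y(z)-x(z)).$$

Then (2) reads $z^{k+1}=T(z^k)$. The fixed points of $T$ are the points $\bar z=\bar x+\gamma\nabla f(\bar x)$ with $\bar x$ critical, and they satisfy $x(\bar z)=y(\bar z)=\bar x$ [Ate24, Proposition 3].

The Jacobians $P=\nabla x(z)=(I+\gamma\nabla^2f(x(z)))^{-1}$ and $R=\nabla w(z)=2P-I$ are symmetric, with spectra in $[c,C]$. If $\operatorname{prox}_{\gamma g}$ has Jacobian $Q$ at $w(z)$, then

$$\nabla T(z)=I+\lambda(QR-P).\tag{4}$$

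The DR envelope is

$$\Phi(z)=\min_{y}\Big\{f(x(z))+\langle\nabla f(x(z)),y-x(z)\rangle+g(y)+\tfrac1{2\gamma}\|y-x(z)\|^2\Big\}.$$

Assumption 1 implies $\gamma<(2-\lambda)/(2L)$. Hence, by [TP20, Proposition 3.3 and Theorem 4.1],

$$\varphi(y(z))\le\Phi(z)\le\varphi(x(z)),\qquad \Phi(T(z))\le\Phi(z)-c\|T(z)-z\|^2.\tag{5}$$

For every fixed point $\bar z$ we also have

$$|\Phi(z)-\varphi(\bar x)|\le C\|z-\bar z\|^2.\tag{6}$$

The upper estimate follows by taking $y=\bar x$ in the definition of $\Phi$. The lower one follows from (5) and the weak convexity inequality $\varphi(y)\ge\varphi(\bar x)-L\|y-\bar x\|^2$.

Damping gives more than a lipeomorphism. Call a map $H$ *elementary* if $H-I$ is $\frac15$-Lipschitz.

**Lemma 1** (Factorization of the iteration operator)**.** *Under Assumption 1, $T$ is a bijection, and $T$ and $T^{-1}$ are $K$-Lipschitz for a constant $K\in[2,C]$. Moreover, $T$ is a composition of at most $C$ elementary maps.*

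*Proof.* For $s\in[0,\lambda]$, let $T_s(z)=z+s(y(z)-x(z))$. Write $\Delta$ for differences between two points, and put $n^2=(2-s)\|\Delta x\|^2+s\|\Delta y\|^2$. Expanding and using (3),

$$\langle\Delta T_s,(2-s)\Delta x-s\Delta y\rangle=(2-s)\langle\Delta z,\Delta x\rangle+s\langle\Delta w,\Delta y\rangle-sn^2\ge(1-\gamma L-\lambda)n^2.$$

Both $(2-s)\Delta x-s\Delta y$ and $s(\Delta y-\Delta x)$ have norm at most $\sqrt2\,n$. Hence $n\le C\|\Delta T_s\|$, and $\|\Delta z\|\le\|\Delta T_s\|+\sqrt2\,n\le C\|\Delta T_s\|$.

The range of $T_s$ is therefore closed, and it is open by invariance of domain. So $T_s$ is a bijection with $C$-Lipschitz inverse. Finally, $T_{s'}\circ T_s^{-1}-I=(s'-s)(y-x)\circ T_s^{-1}$ is $C|s'-s|$-Lipschitz. A fine enough partition of $[0,\lambda]$ gives the factorization. □

2.2. **Interpolation of first-order data.** The next result is due to Wells [Wel73], and the explicit formula is from [ALM18].

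**Proposition 1** (Extension with Lipschitz gradient)**.** *Let $E\subseteq\mathbb R^d$ be nonempty and $\Lambda>0$. Suppose that $\psi:E\to\mathbb R$ and $G:E\to\mathbb R^d$ satisfy, for all $a,a'\in E$,*

$$\psi(a')\le\psi(a)+\tfrac12\langle G(a)+G(a'),a'-a\rangle+\tfrac\Lambda4\|a-a'\|^2-\tfrac1{4\Lambda}\|G(a)-G(a')\|^2.\tag{7}$$

*Let $\Psi+\frac\Lambda2\|\cdot\|^2$ be the convex envelope of*

$$z\mapsto\inf_{a\in E}\big\{\psi(a)+\langle G(a),z-a\rangle+\tfrac\Lambda2\|z-a\|^2\big\}+\tfrac\Lambda2\|z\|^2.$$

*Then $\Psi$ has $\Lambda$-Lipschitz gradient, and $\Psi=\psi$, $\nabla\Psi=G$ on $E$.*

By this formula, $\Psi$ is semialgebraic whenever the data are.

## 3. Douglas-Rachford dynamics under uniform assumptions

3.1. **A uniform strict saddle property.** To compare problems in different dimensions, we need quantitative versions of the hypotheses of [Ate24].

**Assumption 2.** *The following hold for a constant $M\ge1$.*

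1. *Error bound: $\operatorname{dist}(x,(\partial\varphi)^{-1}(0))\le M\|s\|$ whenever $s\in\partial\varphi(x)$ and $\|s\|\le1/M$.*
2. *Separation: distinct critical points are at distance at least $1/M$.*
3. *Local smoothness: $\nabla^2f$ is $M$-Lipschitz, and for each critical point $\bar x$, $\operatorname{prox}_{\gamma g}$ has an $M$-Lipschitz Jacobian on $B(\bar x-\gamma\nabla f(\bar x),1/M)$.*
4. *Initialization: $z^0\sim N(\hat z,I/d)$, and $\Phi\le\inf\varphi+M$ on $\Omega=B(\hat z,2)$.*

Item 3 quantifies the smoothness that results from identifying a sufficiently smooth active manifold. A similar hypothesis is used for perturbed methods in [DDD22]. No smoothness of $g$ is required away from the critical points. In item 4, the Chernoff bound gives $\mathbb P(z^0\notin\Omega)\le2^{-d}$.

A *saddle point* is a critical point that is not a local minimizer. For $\varepsilon\in(0,\frac12]$, the *running time* $\tau_\varepsilon$ is the least $k$ such that all $x^i$ with $i\ge k$ lie within $\varepsilon$ of one local minimizer.

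3.2. **Behavior near fixed points.** We say that a set $Y$ is *$(\Lambda,h)$-thin* if there is a unit vector $e$ such that

$$|\langle u,e\rangle|\le\Lambda\|u-\langle u,e\rangle e\|+h\qquad\text{for all }u\in Y-Y.$$

As in [Jin+17], the points that linger near a saddle form a thin set.

**Proposition 2** (Local dynamics)**.** *Let Assumptions 1 and 2 hold. There is $r\in[c,1]$ such that the balls $B(\bar z,2r)$ around the fixed points are disjoint, $\nabla T$ is $C$-Lipschitz on each of them, and the following hold.*

1. *$\operatorname{dist}(z,\operatorname{Fix}T)\le C\|T(z)-z\|$ whenever $\|T(z)-z\|\le c$.*
2. *If $\bar x$ is a local minimizer, then $\|T^k(z)-\bar z\|\le Ce^{-ck}$ for all $z\in B(\bar z,r)$ and $k\ge0$.*
3. *If $\bar x$ is a saddle point, then $\nabla T(\bar z)$ has an eigenvalue at least $1+c$, and the set*
$$Z_N(\bar z)=\{z:\ T^i(z)\in B(\bar z,r)\text{ for }0\le i\le N\}$$
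*is $(C,Ce^{-cN})$-thin.*

*Proof.* The optimality conditions for $x=x(z)$ and $y=y(z)$ give

$$\nabla f(y)-\nabla f(x)+\gamma^{-1}(x-y)\in\partial\varphi(y).$$

This vector has norm at most $C\|T(z)-z\|$. The error bound then gives item 1, because $z=x+\gamma\nabla f(x)$ is a bi-Lipschitz function of $x$. The separation of the fixed points and the smoothness of $T$ near them follow from Assumption 2 and (4).

Fix $\bar z$ and put $J=\nabla T(\bar z)$. By (4), $RJ$ is symmetric. Thus $J$ is self-adjoint for the inner product $\langle R\,\cdot,\cdot\rangle$, whose norm we denote by $|\cdot|$. The eigenvalues of $J$ are positive, since $I+t(J-I)=\nabla T_{t\lambda}(\bar z)$ is invertible for all $t\in[0,1]$ by the proof of Lemma 1. Item 1 gives $\|u\|\le C\|(J-I)u\|$, so the eigenvalues avoid $(1-2\kappa,1+2\kappa)$ for a constant $\kappa\in(0,\frac12)$.

Write $u=u_-+u_+$ according to the eigenvalues below and above $1$. On a ball of constant radius around $\bar z$, the map $T-J$ is $\kappa$-Lipschitz for the norm $\max\{|u_-|,|u_+|\}$.

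Suppose that no eigenvalue exceeds $1$. Then $T$ is a $(1-\kappa)$-contraction for $|\cdot|$ on this ball, which gives the estimate in item 2 for small $r$. For $z$ near $\bar z$, (5) and (6) yield $\varphi(x(z))\ge\Phi(z)\ge\varphi(\bar x)$. Hence $\bar x$ is a local minimizer.

Suppose instead that $Je=\mu e$ with $\mu>1$ and $\|e\|=1$. For $z=\bar z+te$ and fixed $k$, (5) and (6) give, as $t\to0$,

$$\varphi\big(y(T^{k+1}(z))\big)\le\varphi(\bar x)+t^2\big(C-c\mu^{2k}(\mu-1)^2+o(1)\big).$$

Taking $k$ large shows that $\bar x$ is a saddle point.

It remains to prove thinness in this case. Let $u$ be the difference of two points of $Z_N(\bar z)$. If $|u_+|\ge|u_-|$, then each of the next $N$ iterations preserves this inequality and multiplies $|u_+|$ by at least $1+\kappa$. Hence, in all cases, $|u_+|\le|u_-|+Ce^{-cN}$. Write $u=te+v$ with $v\perp e$. Then $|u_-|\le C\|v\|$ and $|u_+|\ge c|t|-C\|v\|$, which proves item 3. □

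3.3. **Fast steps and stays.** Choose a constant $\eta\in(0,r/2]$ so small that, when $\|T(z)-z\|\le\eta$, item 1 of Proposition 2 applies and places $z$ within $r/2$ of a fixed point. Step $k$ is *fast* if $\|z^{k+1}-z^k\|>\eta$, and *slow* otherwise. A *stay* is a maximal run of consecutive slow steps. The iterates of a stay all lie within $r/2$ of the same fixed point.

By (5), an orbit starting in $\Omega$ has at most $n_0\le C$ fast steps, and hence at most $n_0+1$ stays. Let $k^*$ be the beginning of the first stay at a local minimizer. By Proposition 2,

$$\tau_\varepsilon\le k^*+C\log(1/\varepsilon).\tag{8}$$

Let $Z_N$ be the union of the sets $Z_N(\bar z)$ over all saddle points. If a stay at a saddle point begins at step $k$ and has more than $N$ steps, then $z^k\in Z_N$. All our upper bounds come from estimating the probability of this event.

## 4. Upper bounds on the running time

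4.1. **Any number of saddle values.** The volume distortion accumulated during a stay may be very large, but it is almost the same for nearby orbits. To exploit this, consider for two orbits $\{z^i\}$ and $\{\tilde z^i\}$ the condition that the Jacobians exist and

$$\|\nabla T(z^i)-\nabla T(\tilde z^i)\|\le C\|z^i-\tilde z^i\|.\tag{9}$$

It holds whenever step $i$ of the first orbit is slow and $\|z^i-\tilde z^i\|\le r/2$.

**Lemma 2** (Comparison with translates)**.** *Let Assumptions 1 and 2 hold, let $\mathcal G\subseteq\Omega$ be Borel, and let $0<\delta\le rK^{-k}/2$. Suppose that (9) fails for at most $n$ indices $i<k$ whenever $z^0\in\mathcal G$ and $\|z^k-\tilde z^k\|\le\delta$. Put $A=K^{2dn}\exp(CdK^k\delta)$. Then every Borel $(\Lambda,h)$-thin set $Y$ with $h>0$ satisfies*

$$\mathbb P(z^0\in\mathcal G,\ z^k\in Y)\le\frac{2Ah}{\delta}\,\mathbb P\big(\operatorname{dist}(z^k,Y)\le\delta\big).$$

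*In particular, $\mathbb P(z^0\in\mathcal G,\ z^k\in Z_N)\le CAe^{-cN}/\delta$.*

*Proof.* Since $T$ is a lipeomorphism, the density $\pi_k$ of $z^k$ satisfies, along almost every orbit,

$$\pi_k(z^k)=\pi_0(z^0)\prod_{i<k}|\det\nabla T(z^i)|^{-1}.$$

Two orbits as in the statement satisfy $\|z^i-\tilde z^i\|\le K^{k-i}\delta$. The ratio of their Gaussian factors is at most $\exp(CdK^k\delta)$. The ratio of their $i$-th determinants is at most $K^{2d}$, and at most $(1+CK^{k-i}\delta)^d$ when (9) holds. Hence $\pi_k(z^k)\le A\pi_k(\tilde z^k)$.

Let $e$ be the direction in which $Y$ is thin. The translates $Y+2jhe$, for integers $0\le j\le\delta/(2h)$, are disjoint and lie within $\delta$ of $Y$. Each of them contains $z^k$ with probability at least $A^{-1}\mathbb P(z^0\in\mathcal G,z^k\in Y)$. This proves the first estimate. The second follows by summing over the saddle points, because the balls $B(\bar z,2r)$ are disjoint. □

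**Theorem 1** (Linear running time)**.** *Let Assumptions 1 and 2 hold, and let $p,\varepsilon\in(0,\frac12]$. With probability at least $1-p-2^{-d}$,*

$$\tau_\varepsilon\le C\Big(d+\log\frac1{p\varepsilon}\Big).$$

*Proof.* Apply Lemma 2 with $\mathcal G=\Omega$, $n=n_0$ and $\delta=rK^{-k}/2$. It gives

$$\mathbb P(z^0\in\Omega,\ z^k\in Z_N)\le e^{C(d+k)-cN}.$$

Put $D=d+\log(1/p)$ and $N_k=\lceil C(k+D)\rceil$, with $C$ so large that these probabilities, for $N=N_k$, sum to at most $p$.

Suppose that $z^0\in\Omega$ and $z^k\notin Z_{N_k}$ for all $k$. Then each stay at a saddle point, and each fast step, multiplies $k+D$ by at most a constant. There are at most $2n_0+1$ of these in total. Hence $k^*\le CD$, and (8) concludes the proof. □

The term $d$ comes only from the fast steps. It disappears when $\operatorname{prox}_{\gamma g}$ has few kinks.

**Theorem 2** (Piecewise smooth proximal operators)**.** *In the setting of Theorem 1, suppose that there are $S$ hyperplanes such that $\operatorname{prox}_{\gamma g}$ has an $M$-Lipschitz Jacobian on every ball that meets none of them. With probability at least $1-p-2^{-d}$,*

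$$\tau_\varepsilon\le C\log\frac{d(S+1)}{p\varepsilon}.$$

*Proof.* Put $\theta=cp/(d(S+1))$ with $c$ small, and $\theta_k=\theta K^{-k}$. Let $m_k$ be the number of fast steps before step $k$. Let $\mathcal G_k$ consist of the points $z^0\in\Omega$ such that, at each fast step $i<k$, the point $w(z^i)$ is farther than $\theta_i^{2m_i+2}$ from all the hyperplanes.

Fix $m\le n_0$. Suppose that $z^0\in\mathcal G_k\cap\{m_k=m\}$ and $\|z^k-\tilde z^k\|\le\delta:=\theta_k^{2m+1}$. At a fast step $i<k$ we have $m\ge m_i+1$, and so

$$\|w(z^i)-w(\tilde z^i)\|\le CK^{k-i}\theta_k^{2m+1}\le C\theta_i^{2m+1}\le\theta_i^{2m_i+2}.$$

By (4), condition (9) now holds at every step $i<k$. Thus Lemma 2 applies to $\mathcal G_k\cap\{m_k=m\}$ with $n=0$ and $A\le C$.

For a hyperplane $\Pi$, the set $\{z:\operatorname{dist}(w(z),\Pi)\le h\}$ is $(C,Ch)$-thin in the direction normal to $\Pi$, because $\nabla w$ is symmetric with spectrum in $[c,C]$. Take $h=\theta_k^{2m+2}$, and sum over $m$ and the hyperplanes. We obtain

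$$\mathbb P(z^0\in\mathcal G_k\setminus\mathcal G_{k+1})\le CS\theta_k,$$

and these probabilities sum to at most $p/2$. Lemma 2 also gives

$$\mathbb P(z^0\in\mathcal G_k,\ z^k\in Z_N)\le Ce^{-cN}\theta_k^{-2n_0-1}.$$

We finish as in Theorem 1, with $D=\log(1/\theta)$ and $p/2$ in place of $p$. □

The $\ell_1$ norm, box constraints, and the MCP and SCAD penalties satisfy the additional hypothesis with $S=O(d)$.

4.2. **One saddle value.** For general $g$, the density of $z^k$ may oscillate at all scales, and Lemma 2 gives no logarithmic bound. We use the factorization of Lemma 1 instead.

**Proposition 3** (Anti-concentration on thin sets)**.** *For all $k\in\mathbb N$, $\Lambda>0$ and $p\in(0,1)$, there is a number $n$ with the following property in every dimension $d\ge2$. If $H$ is a composition of $k$ elementary maps, $X\sim N(a,\sigma^2I)$ with $\sigma>0$, and $Y$ is a Borel $(\Lambda,\sigma d^{-n})$-thin set, then $\mathbb P(H(X)\in Y)\le p$.*

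*Proof.* In this proof, constants depend only on $k,\Lambda,p$. Let $e$ be the direction in which $Y$ is thin, and let $H_0=I,H_1,\dots,H_k=H$ be the partial compositions. We use an integer $m$, fixed in Step 3, and an integer $b\ge2$, taken large at the end.

Put $\theta=1/(b\sqrt d)$. After conjugating by a dilation, we may assume that $Y$ is $(\Lambda,2d^{-n})$-thin and that

$$X=a+\sum_{l\ge0}\theta^lG_l$$

with independent standard Gaussian vectors $G_l$. Let $X_j=a+\sum_{l<j}\theta^lG_l$, and let $\mathcal F_j$ be generated by $G_0,\dots,G_{j-1}$. Define

$$H_{i,j}(z)=\mathbb E\,H_i(z+X-X_j),\qquad A_i(j)=\nabla H_{i,j}(X_j)=\mathbb E[\nabla H_i(X)\mid\mathcal F_j].$$

Each $A_i(\cdot)$ is a matrix martingale bounded by $2^k$, and $A_0=I$.

From now on, $j$ is uniformly distributed on $\{0,\dots,b^m-1\}$ and independent of the $G_l$. We write $A_i=A_i(j)$. A *polynomial vector* is a vector $q(A_0,\dots,A_k)e$, where $q$ is a real noncommutative polynomial of degree less than $m$. Only finitely many polynomials, determined by $k,\Lambda,p$, will be used.

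*Step 1: at a random scale, the martingales hardly move polynomial vectors.* We claim that every polynomial vector $h$ satisfies

$$\mathbb E\|(A_i(j+1)-A_i(j))h\|\le C/\sqrt b.\tag{10}$$

Let $[j]_l$ be $j$ rounded down to a multiple of $b^{m-l}$. Suppose that $l<m$, and that $v$ is a bounded random vector that depends on $j$ only through $[j]_l$ and is $\mathcal F_{[j]_l}$-measurable. Given $[j]_l$, the process $A_i(t)v$, $t\ge[j]_l$, is a bounded martingale. Its mean square increments over the $b$ consecutive blocks of length $b^{m-l-1}$ therefore sum to at most $C$. The index $j$ falls in a uniformly chosen one of these blocks, which begins at $[j]_{l+1}$. Consequently,

$$\mathbb E\|(A_i(j')-A_i([j]_{l+1}))v\|^2\le C/b\qquad\text{for }j'\in\{j,j+1\}.\tag{11}$$

It suffices to prove (10) for a monomial $h=A_{i_l}\cdots A_{i_1}e$. Applying (11) to one factor at a time, starting from the right, shows that

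$$v=A_{i_l}([j]_l)\cdots A_{i_1}([j]_1)e$$

satisfies $\mathbb E\|h-v\|\le C/\sqrt b$. Applying (11) to $v$, for both values of $j'$, gives (10).

*Step 2: the martingales approximate finite differences.* Put $s=\theta^j/\sqrt b$ and

$$D_i(h)=\frac{H_i(X+sh)-H_i(X)}{s}.$$

Given $j$, we have $\mathbb E\|X-X_{j+1}\|\le C\theta^{j+1}\sqrt d=Cs/\sqrt b$. Hence, up to an error of mean norm $C/\sqrt b$, the vector $D_i(h)$ equals

$$\frac{H_{i,j+1}(X_{j+1}+sh)-H_{i,j+1}(X_{j+1})}{s}=\int_0^1\nabla H_{i,j+1}(X_{j+1}+tsh)\,h\,dt.$$

Given $j$ and $\mathcal F_j$, the vector $h$ is fixed and $X_{j+1}\sim N(X_j,\theta^{2j}I)$. A shift by $tsh$ changes this law by at most $\|h\|/\sqrt b$ in total variation. Without the shift, the integrand is $A_i(j+1)h$. So (10) gives

$$\mathbb E\|D_i(h)-A_ih\|\le C/\sqrt b.\tag{12}$$

Write $\xi\preceq\zeta$ if $\mathbb E(\xi-\zeta)_+\le C/\sqrt b$. Since the factors of $H$ are elementary, $\|D_{i+1}(h)-D_i(h)\|\le\frac15\|D_i(h)\|$. Thus, for every polynomial vector $h$,

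$$\|(A_{i+1}-A_i)h\|\preceq\tfrac15\|A_ih\|.\tag{13}$$

*Step 3: an approximate solution of $A_kh=e$.* Define the polynomials

$$B_0=I,\qquad B_{i+1}=B_i(2I-A_{i+1}B_i),\qquad E_i=I-A_iB_i.$$

Then $E_0=0$ and $E_{i+1}=(I-A_{i+1}B_i)^2$. We show by induction on $i$ that $\|E_iv\|\preceq\frac14\|v\|$ for each polynomial vector $v$, provided $m$ is large in terms of $i$ and the degree of $v$. By (13) and the induction hypothesis,

$$\|(I-A_{i+1}B_i)v\|\preceq\|E_iv\|+\tfrac15\|A_iB_iv\|\preceq\big(\tfrac14+\tfrac15\cdot\tfrac54\big)\|v\|=\tfrac12\|v\|.$$

Using this estimate twice completes the induction.

Choose an integer $\ell$ with $4^{-\ell}\le1/(4+4\Lambda)$, and put $h=B_k\sum_{l<\ell}E_k^le$. Then

$$\|A_kh-e\|=\|E_k^\ell e\|\preceq\frac1{4+4\Lambda}.\tag{14}$$

This derivation involves finitely many polynomials, which depend only on $k$ and $\Lambda$. We fix $m$ larger than all their degrees.

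*Step 4: almost disjoint translates.* Let $N=\lceil2/p\rceil$, and for $0\le l<N$ let $\mathcal E_l$ be the event $H(X+lsh)\in Y$. Fix $l\ge1$. By (12), (14) and Markov's inequality, we have

$$\|D_k(lh)-le\|\le\frac{l}{2+2\Lambda}$$

outside an event of probability $C/\sqrt b$. In that case $u=H(X+lsh)-H(X)$ satisfies

$$\langle u,e\rangle-\Lambda\|u-\langle u,e\rangle e\|\ge s/2\ge\theta^{b^m}.$$

Choose $n$, in terms of $b$ and $m$, so that $2d^{-n}<\theta^{b^m}$ for all $d\ge2$. Thinness then gives $\mathbb P(\mathcal E_0\cap\mathcal E_l)\le C/\sqrt b$.

Given $j$ and $\mathcal F_j$, a shift by $lsh$ changes the law of $X$ by at most $C/\sqrt b$ in total variation. It follows that

$$\mathbb P(\mathcal E_l)\ge\mathbb P(\mathcal E_0)-C/\sqrt b,\qquad \mathbb P(\mathcal E_l\cap\mathcal E_{l'})\le C/\sqrt b\quad(l\ne l').$$

Bonferroni's inequality yields $N\,\mathbb P(\mathcal E_0)\le1+C/\sqrt b$. Since $C$ does not depend on $b$, taking $b\ge C^2$ gives $\mathbb P(\mathcal E_0)\le p$. □

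**Theorem 3** (Logarithmic running time for one saddle value)**.** *In the setting of Theorem 1, suppose that $\varphi$ takes the same value at all saddle points. There is $C_p$, depending only on $L,M,\gamma,\lambda,p$, such that with probability at least $1-p-2^{-d}$,*

$$\tau_\varepsilon\le C_p\log d+C\log(1/\varepsilon).$$

*Proof.* Let $z^0\in\Omega$, and call a stay *long* if it has at least $N_0$ steps. By (5), a long stay at $\bar z$ contains a step with $\|z^{k+1}-z^k\|^2\le C/N_0$. By Proposition 2 and (6), that step satisfies $|\Phi(z^k)-\varphi(\bar x)|\le C/N_0$.

Two stays are separated by a fast step, which lowers $\Phi$ by $c\eta^2$. So for a large enough constant $N_0$, at most one stay at a saddle point is long. Apart from that stay, at most $k_0=n_0+(n_0+1)N_0$ steps precede $k^*$. By (8), it suffices to find $N\le C_p\log d$ such that

$$\mathbb P(z^k\in Z_N)\le2p'\quad\text{for all }k\le k_0,\qquad\text{where }p'=\frac p{2k_0+2}.$$

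Put $\sigma=p'rK^{-k}/\sqrt d$, and write $z^0=a+\sigma G$, where $a$ and $G$ are independent Gaussian vectors and $G$ is standard. By Markov's inequality, $\|z^k-T^k(a)\|\le r$ with probability at least $1-p'$. When this holds, $z^k\in Z_N(\bar z)$ forces $T^k(a)\in B(\bar z,2r)$, so $a$ determines the only possible $\bar z$.

By Lemma 1, $T^k$ is a composition of at most $C$ elementary maps. We apply Proposition 3 conditionally on $a$, with $Y=Z_N(\bar z)$ and probability $p'$. It requires $Ce^{-cN}\le\sigma d^{-n}$, which holds for some $N\le C_p\log d$. □

## 5. Two saddle points can require linear time

Proposition 3 concerns a bounded number of iterations. An orbit may reach its second saddle point only after a stay of length $c\log d$ at the first. We show that this is enough to attain the bound of Theorem 1, even if the operator is exactly linear during that stay.

**Theorem 4** (Linear lower bound)**.** *Let $L,\gamma,\lambda>0$ satisfy $\lambda+\gamma L<1$, and let $f=-\frac L2\|\cdot\|^2$. There are constants $M,c,C$, depending only on $L,\gamma,\lambda$, such that for all large $d$ there exist a semialgebraic convex function $g:\mathbb R^d\to\mathbb R$ and a point $\hat z$ with the following properties.*

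1. *Assumptions 1 and 2 hold, and $\varphi$ is level-bounded.*
2. *The critical points of $\varphi$ are two saddle points and three local minimizers.*
3. *With probability at least $1-C/\sqrt d$, every iterate $x^k$ with $k\le cd$ is farther than $\frac12$ from all local minimizers.*

*Proof.* We construct a function $F=F_0+\Psi_1+\Psi_2$ for which the map $I-\nabla F$ behaves as required, and then realize this map as a DR operator. Write $z=(t,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Let $\nu\in(0,\frac12]$ be a small constant, fixed in Step 5, and put

$$\mu=1+\nu,\qquad\beta=\mu^{-1},\qquad\alpha=\mu^{-21},\qquad\ell=\Big\lfloor\frac{\log d}{4\log\mu}\Big\rfloor,\qquad\hat z=(\mu^{-\ell},1+\mu,0).$$

*Step 1: the underlying landscape.* Let $U(t)=-t^2/2$ for $|t|\le3$, and $U(t)=(|t|-6)^2/2-9$ otherwise. Let $\chi$ be a nondecreasing, piecewise polynomial $C^2$ function that equals $0$ for $t\le2$ and $1$ for $t\ge3$. Define

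$$F_0(t,u,v)=\nu U(t)+(1-\alpha)\Big(\frac{u^2}2-\frac{2\chi(t)u^2}{1+u^2}\Big)+\frac{1-\beta}2\|v\|^2.$$

Its gradient is $C_0\nu$-Lipschitz for an absolute constant $C_0$. For $|t|\le2$, the map $I-\nabla F_0$ is $(t,u,v)\mapsto(\mu t,\alpha u,\beta v)$.

Since $\partial_tF_0<0$ for $2\le t\le3$, every critical point has $t\in\{0,\pm6\}$. They are the saddle points $(0,0,0)$ and $(6,0,0)$, and the local minimizers $(-6,0,0)$ and $(6,\pm1,0)$. All five are nondegenerate. Moreover, $F_0$ is the sum of a multiple of $\|v\|^2$ and a fixed function of $(t,u)$ whose gradient grows at infinity. Therefore

$$\|\nabla F_0(z)\|\ge c\min\{1,\operatorname{dist}(z,(\nabla F_0)^{-1}(0))\}.\tag{15}$$

*Step 2: writing the digits of $u$ into $v$.* Let $b=\lceil C_1\log d\rceil$, with $C_1\ge8$ chosen below, and let $n=\lfloor(d-2)/b\rfloor$. Then $d^{1-n}\le e^{-cd}$. Select $n$ disjoint blocks $v_1,\dots,v_n\in\mathbb R^b$ among the coordinates of $v$.

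A Hamming ball of radius $b/4$ covers at most a fraction $e^{-b/8}\le1/d$ of $\{\pm1\}^b$. So we can greedily choose $d$ codewords in $\{\pm1\}^b$, one for each digit in base $d$, with pairwise Hamming distances at least $b/4$.

For $1\le j\le n$, divide $[2,2\mu]$ into $d^j$ equal intervals. On each of them, the $j$-th base-$d$ digit of $(u-2)/(2\nu)$ is constant. There, let $\omega_j(u)\in\mathbb R^b$ be the codeword of that digit, multiplied by a piecewise polynomial $C^2$ cutoff with values in $[0,1]$. The cutoff vanishes with its first two derivatives at the endpoints, and equals $1$ except on two margins of relative length $d^{-2}$. Outside $[2,2\mu]$, put $\omega_j=0$. We can arrange that the entries satisfy

$$|\omega_{ji}'|\le Cd^{j+2},\qquad|\omega_{ji}''|\le Cd^{2j+4}.$$

Let $q$ be the $1$-periodic function equal to $\theta^2(1-\theta)^2$ on $[0,1]$, so that $|q'|\le1$ and $|q''|\le2$. With $s_j=d^{-j-3}$, define

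$$\Psi_1(z)=-\beta\nu\sum_{j=1}^n\sum_{i=1}^b\omega_{ji}(u)\,s_j^2\,q(v_{ji}/s_j)\,\mathbf 1_{\{|v_{ji}|\le1\}}.$$

This function is semialgebraic. It is $C^1$ because $q$ and $q'$ vanish at the integers. In its Hessian, the $vv$ block is diagonal with norm at most $2\nu$. The entries of the $uv$ block, and the $uu$ entry, are bounded by $C/d$. Hence $\nabla\Psi_1$ is $(2\nu+C/\sqrt d)$-Lipschitz. We also have $\|\nabla\Psi_1\|\le C/d$.

For a point $(t,u,v)$, put

$$\tilde v_{ji}=v_{ji}+\nu\,\omega_{ji}(u)\,s_j\,q'(v_{ji}/s_j),\qquad \xi_{ji}=q(\tilde v_{ji}/s_j)-\int_0^1q,$$

and let $\tilde v$ agree with $v$ in the unused coordinates. Set $c_1=\frac\nu4\int_0^1(q')^2$. We call the point *good* if

- (a) $\mu^\ell t\in[\mu^{-1/4},\mu^{1/4}]$ and $\|v\|_\infty<1$;
- (b) $u$ lies in $[2,2\mu]$ and in none of the closed margins;
- (c) $\langle\omega_j(u)-\omega,\xi_j\rangle\ge c_1b/4$ for every $j\le n$ and every codeword $\omega\ne\omega_j(u)$.

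We check that $z^0$ is good with probability at least $1-C/\sqrt d$. Condition (a) and the inclusion $u\in[2,2\mu]$ follow from Gaussian tail bounds, since $\mu^\ell\le d^{1/4}$. The margins have total length at most $2/d$, and the density of $u$ is at most $\sqrt d$. This settles (b).

For (c), condition on a value of $u$ satisfying (b). The $\xi_{ji}$ are then independent and bounded by $1$. For $\epsilon=\pm1$, Taylor's formula gives

$$\epsilon\big(q(\theta+\nu\epsilon q'(\theta))-q(\theta)\big)\ge\tfrac\nu2q'(\theta)^2.$$

The variables $v_{ji}/s_j$ are Gaussian with standard deviation at least $d^3$. Their fractional parts are thus asymptotically uniform, uniformly in $i$ and $j$. Hence $\mathbb E[\omega_{ji}\xi_{ji}]\ge c_1$ for large $d$, and each inner product in (c) has mean at least $c_1b/2$. By Hoeffding's inequality, each of these at most $d^2$ conditions fails with probability at most $e^{-c_2b}$, where $c_2>0$ depends only on $c_1$. We take $C_1\ge3/c_2$.

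Now consider two good points whose digits first differ in position $j\le n$. Then $|u-u'|\le d^{1-j}=d^4s_j$. Adding their inequalities (c) gives

$$c_1b/2\le\langle\omega_j(u)-\omega_j(u'),\xi_j-\xi_j'\rangle\le2\sqrt b\,\|\tilde v-\tilde v'\|/s_j.$$

If instead the first $n$ digits agree, then $|u-u'|\le d^{-n}$. Thus any two good points satisfy

$$|u-u'|\le Cd^4\|\tilde v-\tilde v'\|+d^{-n}.\tag{16}$$

*Step 3: reading the digits.* Let $W$ be the bounded set of points $(\mu^\ell t,\alpha^\ell u,\beta^\ell\tilde v)$ with $(t,u,v)$ good. We have $(\alpha/\beta)^\ell=\mu^{-20\ell}\le Cd^{-5}$. So by (16), any two points $(t,u,v)$ and $(t',u',v')$ of $W$ satisfy

$$|u-u'|\le Cd^{-1}\|v-v'\|+d^{-n},\qquad|u|\le Cd^{-5}.$$

Let $E_1$ be a maximal $d^{1-n}$-separated subset of $W$. It is finite, and $|u-u'|\le Cd^{-1}\|z-z'\|$ for all $z,z'\in E_1$. On $E_1$, prescribe the values and gradients of $\alpha u^2/2$. On the set

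$$E_0=\{z:\ t\notin(\mu^{-1/2},\mu^{1/2})\},$$

prescribe zero values and gradients.

These data satisfy (7) with $\Lambda=C/d$. Within $E_0$ this is trivial. Within $E_1$, the trapezoidal rule is exact for quadratic functions, so (7) reduces to $\alpha|u-u'|\le\Lambda\|z-z'\|$. For the remaining pairs, the two points are at distance at least $c$, while the data have size at most $Cd^{-5}$.

Proposition 1 provides a semialgebraic extension $\Psi_2$ with $(C/d)$-Lipschitz gradient. Every point is within distance $1$ of $E_0$, so $\|\nabla\Psi_2\|\le C/d$.

*Step 4: the orbit of a good point.* Put $F=F_0+\Psi_1+\Psi_2$, and iterate $I-\nabla F$ from a good point $(t,u,v)$. By (b), $\partial_u\Psi_1$ vanishes there, so the first iterate is $(\mu t,\alpha u,\beta\tilde v)$. Since $\alpha u<2$, and by (a), neither $\Psi_1$ nor $\Psi_2$ acts at steps $1,\dots,\ell-1$. Hence $z^\ell\in W$.

By construction, $I-\nabla F$ maps $E_1$ into the hyperplane $\{u=0\}$. As $z^\ell$ lies within $d^{1-n}$ of $E_1$, we obtain

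$$|u^{\ell+1}|\le Ce^{-cd},\qquad t^{\ell+1}\ge\mu^{3/4}-C/d>\mu^{1/2}.$$

Whenever $t^k>\mu^{1/2}$ and $|u^k|<2$, only $F_0$ acts. Since $t\mapsto t-\nu U'(t)$ is increasing, we then have

$$t^{k+1}\ge t^k-\nu U'(t^k)>\mu^{1/2},\qquad|u^{k+1}|\le4|u^k|.$$

Thus $t^k>0$ and $|u^k|\le\frac14$ for $\ell<k\le cd$, while $0<t^k<2$ for $k\le\ell$. All these iterates are at distance at least $\frac34$ from the three minimizers of $F_0$.

*Step 5: realization as a DR iteration.* For large $d$, the map $\nabla F$ is $(C_0+3)\nu$-Lipschitz. Put $\varrho=(1+\gamma L)/(1-\gamma L)$ and

$$\Theta(w)=\frac{\|w\|^2}{2(1+\gamma L)}-\frac\varrho\lambda F(w/\varrho),\qquad g=\frac1\gamma\Big(\Theta^*-\frac12\|\cdot\|^2\Big),$$

where $\Theta^*$ is the Fenchel conjugate. Fix $\nu$ so small, in terms of $L,\gamma,\lambda$, that $\Theta$ is $c$-strongly convex and $\nabla\Theta$ is $1$-Lipschitz. Then $g$ is convex, differentiable and semialgebraic, and $\operatorname{prox}_{\gamma g}=\nabla\Theta$. Since $x(z)=z/(1-\gamma L)$ and $w(z)=\varrho z$, substitution gives

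$$T=I-\nabla F,\qquad\Phi=\frac\varrho{\lambda\gamma}F,\qquad\nabla\varphi(y(z))=\frac{1+\gamma L}{\lambda\gamma}\nabla F(z).\tag{17}$$

The functions $\Psi_1$ and $\Psi_2$ vanish within distance $\frac12$ of the critical points of $F_0$, and their gradients are bounded by $C/d$. So for large $d$, the function $F$ is coercive, has the same critical points as $F_0$, and satisfies (15) with a smaller $c$.

Because $\varphi(x(z))\ge\Phi(z)$, the function $\varphi$ is level-bounded and has a minimizer. The map $z\mapsto y(z)$ is a bijection that is $C$-Lipschitz with $C$-Lipschitz inverse, so (17) gives items 1 and 2 of Assumption 2. Item 3 holds since $F=F_0$ near the critical points. For item 4, $F$ is bounded on $\Omega$ uniformly in $d$, and $\inf\varphi$ is a critical value of $\frac{\varrho}{\lambda\gamma}F_0$.

Finally, Proposition 2 and $\nabla T=I-\nabla^2F_0$ at the fixed points identify two saddle points and three local minimizers of $\varphi$. Step 4 gives the last assertion. □

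**Remark 1.** *The logarithmic bounds of Theorems 2 and 3 are also attained. Apply Step 5 to $F=\nu\big(U(t)+\frac12u^2+\frac12\|v\|^2\big)$, with $\hat z=0$. This problem has one saddle point and $S=2$. Since $|t^k|\le\mu^k|t^0|$ and $t^0\sim N(0,1/d)$, we have $\tau_{1/2}\ge c\log d$ with probability tending to one.*

## 6. Concluding remarks

For fixed problem constants, accuracy and confidence, the worst-case running time of damped DR splitting is of order $\log d$ with one saddle value, and of order $d$ with two or more. By Theorem 2 with $S=0$, this gap does not occur for uniformly smooth problems. It is created by the behavior of $g$ far from all critical points, which active manifolds do not describe.

We have only optimized the dependence on $d$. Our constants grow at least exponentially with the number of fast steps, and we do not know the correct dependence on $p$ in Theorem 3. The instance of Theorem 4 is adapted to the parameters $\gamma$ and $\lambda$, and it relies on computing the iterates to a number of bits proportional to $d$. It remains open whether a random choice of the parameters, or the errors made by practical subproblem solvers, restore a logarithmic bound for every weakly convex $g$.
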